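# Understanding Typical Distributions with Given Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-known explanation for the success of naive Bayes is a counting argument: almost all joint distributions with given marginals are said to be close to the product distribution. We determine what almost all such distributions look like, for any number of binary attributes and any marginals. They can be turned into an explicit *staircase* distribution by changing a bounded number of attributes on average, and the bound is an absolute constant. The staircase is in general very far from the product. When distributions are counted at resolution $1/n$, the product is typical until $n$ reaches the exponential of its min-entropy, and we describe the entire passage from product to staircase.

These results give the typical error of naive Bayes, which can approach $1/2$ on problems that a single attribute nearly solves. What counting does justify is the linear form of the classifier. For any set of statistics, and outside a small set of exceptional points, one explicit linear classifier is nearly optimal among all classifiers of moderate size for almost all distributions.

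## 1 Introduction

A probabilistic classifier sees very little of the distribution it is meant to classify. Naive Bayes records the marginals $p^y_i=\Pr(x_i=1\mid y)$ of $d$ attributes and acts as if

$$\Pr(x\mid y)=\prod_{i=1}^d (p^y_i)^{x_i}(1-p^y_i)^{1-x_i}.$$

The distributions that share these marginals form a polytope of dimension $2^d-d-1$, and the classifier is the same for all of them. To understand it, one would like to know how it performs on most of this polytope.

Domingos and Pazzani [7] showed that naive Bayes can be optimal without independence. Roth [16] explained its generalization by the fact that it is a linear classifier. Garg and Roth [9] asked why it fits the data at all, and answered that almost all distributions with given marginals are close to the product. Their proof counts *sequences* of $n$ examples, with $d$ fixed and $n$ large. The statement for *distributions* is presented as equivalent and illustrated with two and three attributes.

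This paper solves the counting problem for distributions, and the answer differs from the one for sequences. Suppose all $p_i\le 1/2$. Draw a single uniform number $u\in(0,1]$. Let $x_i$ be a fair coin if $u\le 2p_i$, and let $x_i=0$ otherwise. We call the law of $x$ the staircase distribution. Our main result (Theorem 2) is that the fraction of the polytope at Hamming transportation distance more than $Ct$ from the staircase is at most $e^{-t}$. The constant $C$ depends on neither $d$ nor the marginals. In particular, the typical Kullback–Leibler distance from the product is in general linear in $d$.

The product does have a range of validity. If we count distributions whose probabilities are multiples of $1/n$, it is typical until $n$ reaches $1/\prod_i\max(p_i,1-p_i)$. Beyond this point the staircase forms gradually, and it is complete at $n=2^d$ (Theorem 3).

For classification, we show that the typical Bayes error stays bounded away from zero however many attributes of bounded strength are used (Theorem 1), and we compute the typical error of naive Bayes (Theorem 4). Finally, we identify the classifier that counting recommends (Theorem 5). It is linear, with weights different from those of naive Bayes. This last result holds for the statistics of any Bayesian network.

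That uniform counting can disagree with maximum entropy has been noticed before. The maximizer of $\sum_x\ln P(x)$ appears as a limiting centre of mass in uncertain reasoning [15]. Landy [11] and Obuchi, Cocco and Monasson [14] study centroids of constrained simplices by methods of statistical physics. Müller, Gross and Eisert [13] prove concentration for quantum states under one linear constraint. For identical non-interacting spins they observe that the ground state takes a significant weight and that their bound becomes trivial.

The closest rigorous work concerns two-way contingency tables. Barvinok [2] showed that a random table with smooth margins is near a "typical table", which need not be the independence table. Dittmer, Lyu and Pak [6] proved a phase transition for margins taking two values, and Lyu and Mukherjee [12] treat margins whose typical table has bounded entries. Here the number of ways grows, the margins are arbitrary, and the relevant cell probabilities range from $2^{-d}$ to order one. In Section 5 we use the geometric representation of Barvinok and Hartigan [2, 3].

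We do not suggest that distributions met in practice are uniformly sampled. The subject of the paper is what follows from counting alone. As in [9], the statistics are assumed to be known exactly.

## 2 Preliminaries

Let $\mathcal X=\{0,1\}^d$ with $d\ge2$, and let $N=2^d$. For $p\in(0,1)^d$, let $\mathcal P(p)$ be the polytope of distributions with marginals $p$, and let $Q_p$ be the product distribution. A *random* member of $\mathcal P(p)$ is uniform with respect to volume. We write $P(f)=\sum_xP(x)f(x)$, and $|x|$ for the Hamming weight. The letter $C$ denotes absolute constants, $\log$ is to base 2, and $H_b$ is the binary entropy.

There are two equally likely classes. Unless stated otherwise, their distributions $P_0\in\mathcal P(p^0)$ and $P_1\in\mathcal P(p^1)$ are random and independent. The error of a classifier $h$ and the Bayes error are

$$\mathrm{err}(h)=\tfrac12P_0(h=1)+\tfrac12P_1(h=0),\qquad \mathrm{err}^*=\tfrac12\sum_x\min(P_0(x),P_1(x)).$$

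**Definition 1 (Transportation distance).** For a signed measure $\mu$, let $\|\mu\|_W$ be the supremum of $|\mu(f)|$ over functions $f$ that vanish at $0$ and are 1-Lipschitz in the Hamming metric. For distributions put $W(P,Q)=\|P-Q\|_W$. By Kantorovich duality, this is the least expected Hamming distance in a coupling of $P$ and $Q$.

**Definition 2 (Profiles).** A profile is a measurable map $\rho:(0,1]\to[0,1]^d$. The distribution $M_\rho$ is sampled by drawing $u$ uniformly and then drawing independent bits with means $\rho_i(u)$. Put $\|\rho-\rho'\|=\sum_i\int_0^1|\rho_i-\rho_i'|$. Coupling through a common $u$ gives $W(M_\rho,M_{\rho'})\le\|\rho-\rho'\|$.

**Definition 3 (Staircase).** For $s\in[0,1]$ and $p_i\le1/2$, let

$$\rho_i^s(u)=\begin{cases}\min(p_i/s,\,1/2)&u\le s,\\ 1/2& s<u\le 2p_i,\\ 0&u>\max(s,2p_i).\end{cases}$$

For $p_i>1/2$, exchange the roles of 0 and 1. Let $S_p^s=M_{\rho^s}$. The *staircase* is $S_p=S_p^0$.

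Every $S^s_p$ has marginals $p$, and $S_p^1=Q_p$. Since $\rho^0_i(u)$ is nondecreasing in $p_i$ and has integral $p_i$,

$$W(S_p,S_{p'})\le\|p-p'\|_1\qquad\text{for all }p,p'\in[0,1]^d.\tag{1}$$

We use two standard facts about log-concave laws. These laws include all affine images of the uniform measure on a polytope.

**(F1)** [4] If $Z$ is a log-concave random vector and $\|\cdot\|$ is a seminorm, then $\Pr(\|Z\|>Ct\,\mathbb E\|Z\|)\le e^{-t}$ for $t\ge1$.

**(F2)** [1] A nonnegative log-concave variable $Y$ with mean $c$ is dominated in the convex order by the exponential variable with mean $c$. Hence $\operatorname{Var}Y\le c^2$. For two independent such variables, $\mathbb E\min(Y,Y')\ge cc'/(c+c')$.

## 3 Bayes Error and Volume

Under the product model, many informative attributes drive the Bayes error to zero exponentially fast. We first show that this almost never happens in the polytope.

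**Theorem 1.** *Suppose all marginals of both classes lie in $[\eta,1-\eta]$. For every $\varepsilon>0$,*

$$\Pr\Big(\mathrm{err}^*<(1-\varepsilon)\frac\eta2\Big)\le\frac{16d+20}{\varepsilon^2\,2^d}.$$

The proof rests on a lemma that is used throughout the paper, so we state it for arbitrary statistics. Let $\mathcal X$ be any set of $N$ points. Let the vectors $a_x$ span $\mathbb R^m$, where $m<N$, and have first coordinate 1. Write $AP=\sum_xP(x)a_x$. A function $x\mapsto\theta\cdot a_x$ is called *linear*. We assume that the polytope $\{P\ge0:AP=b\}$ contains a strictly positive probability distribution. For marginals, $a_x=(1,x)$, $b=(1,p)$ and $m=d+1$.

**Lemma 1.** *Let $P$ be uniform in this polytope and let $c=\mathbb EP$. There is a linear function $\ell\ge0$ with the following properties.*

*(a) For every $t\in\mathbb R_+^{\mathcal X}$, $\ \Pr(P(x)\ge t(x)\text{ for all }x)\le\exp(-\sum_x\ell(x)t(x))$.*

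*(b) The numbers $\delta(x)=1-\ell(x)c(x)$ lie in $[0,1]$ and sum to $m$. For every $B\subseteq\mathcal X$,*
$$\sum_{x\in B}\delta(x)\le\operatorname{rank}\{a_x:x\in B\}.$$

*Proof.* Let $V(b')$ be the $(N-m)$-dimensional volume of $\{P\ge0:AP=b'\}$. By the Brunn–Minkowski inequality $\ln V$ is concave, and $b$ is interior to its domain. Take a supergradient $\theta$ at $b$, so that

$$V(b+v)\le V(b)e^{\theta\cdot v}\quad\text{for all }v,\tag{2}$$

and put $\ell(x)=\theta\cdot a_x$. Adding a unit of mass at $x$ shows that $V(b+a_x)\ge V(b)$, so $\ell\ge0$.

The event in (a) is a translate of the polytope for $b-At$, so (a) follows from (2). Integrating (a) gives $\ell(x)c(x)\le1$, hence $\delta(x)\in[0,1]$. Since $V$ is homogeneous of degree $N-m$, we have $\theta\cdot b=N-m$. This says that $\sum_x\delta(x)=m$.

For the last claim let $k=|B|-\operatorname{rank}\{a_x:x\in B\}$. We may assume $k\ge1$. Let $\Phi(\beta)^k$ be the $k$-dimensional volume of $\{y\in\mathbb R_+^B:\sum y_xa_x=\beta\}$. On the cone generated by these $a_x$, the function $\Phi$ is concave and homogeneous of degree one, and therefore superadditive.

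Put $\beta=\sum_{x\in B}P(x)a_x$ and $\bar\beta=\mathbb E\beta$. Integrating first over the coordinates in $B$, with the others held fixed, gives for $s>0$

$$\frac{V(b+s\bar\beta)}{V(b)}\ge\mathbb E\left(\frac{\Phi(\beta+s\bar\beta)}{\Phi(\beta)}\right)^k\ge\mathbb E\left(1+s\frac{\Phi(\bar\beta)}{\Phi(\beta)}\right)^k\ge(1+s)^k.$$

The last step uses Jensen's inequality and $\mathbb E\Phi(\beta)\le\Phi(\bar\beta)$. Comparing with (2) as $s\to0$ yields $k\le\theta\cdot\bar\beta=|B|-\sum_{x\in B}\delta(x)$. ∎

Integrating (a) over one or two coordinates also gives

$$\ell(x)\ell(x')\,\mathbb E[P(x)P(x')]\le 1+\mathbf 1[x=x'].\tag{3}$$

*Proof* (**Theorem 1**). Apply Lemma 1 to each class and put $L=\ell_0+\ell_1$. The staircase $S_{p^y}$ is at least $2\eta$ times the uniform distribution, and $S_{p^y}(\ell_y)=N-m$. So the average of $L$ over $\mathcal X$ is at most $\bar L=N/\eta$.

Define $w=(2/\bar L-L/\bar L^2)_+$. Then $wL\le1$, $w\le2\eta/N$, and $\eta\le\sum w\le2\eta$.

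Let $Y=L\min(P_0,P_1)$, so that $2\,\mathrm{err}^*\ge\sum wY$. By (a) and independence, $\mathbb E[Y(x)Y(x')]\le1+\mathbf 1[x=x']$. By (F2), $\mathbb EY\ge1-\delta_0-\delta_1$. Therefore

$$\mathbb E\Big(\sum wY-\sum w\Big)^2\le\sum w^2+2\Big(\sum w\Big)\sum w(\delta_0+\delta_1)\le\frac{4\eta^2(4m+1)}N.$$

Chebyshev's inequality finishes the proof. ∎

The constant is sharp. If all marginals are $1/2$, then $\ell_y=N(1-\delta_y)$, and (a) gives $\mathbb E\,\mathrm{err}^*\le1/4+o(1)$.

When $p^0_i=1-p^1_i$ for all $i$, we may take $\eta$ to be the error of the best single attribute. In that case, for almost all distributions, using all the attributes can at best halve the error of the best one.

## 4 The Typical Distribution

We now come to the main result.

**Theorem 2.** *For every $d$, every $p\in(0,1)^d$ and every $t\ge1$, a random $P\in\mathcal P(p)$ satisfies*

$$\Pr\big(W(P,S_p)>Ct\big)\le e^{-t}.$$

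The idea is to cut the cube into layers on which $\ell$ varies little. The $k$th layer has $2^{k-1}$ points but rank only $k$, so Lemma 1(b) controls each layer at its own scale. We need two more lemmas.

**Lemma 2.** *Let $\ell(y)=\alpha+\sum_i\lambda_iy_i$ on $\{0,1\}^j$, where $\alpha>0$ and $0\le\lambda_i\le\alpha$. Let $g=1/\ell$, and let $\langle\cdot\rangle$ denote the uniform average. Then $\langle g^2\rangle\le13\langle g\rangle^2$, and the distribution proportional to $g$ is within $W$-distance 7 of the uniform distribution.*

*Proof.* Put $\bar\ell=\langle\ell\rangle$. We have $\sum\lambda_i\le2\bar\ell$ and $\sum\lambda_i^2\le2\alpha\bar\ell$. By Hoeffding's inequality, $\ell\le\bar\ell/2$ on at most a fraction $e^{-\bar\ell/(4\alpha)}$ of the cube. Hence

$$\langle g^2\rangle\le4\bar\ell^{-2}+\alpha^{-2}e^{-\bar\ell/(4\alpha)}\le13\bar\ell^{-2}.$$

Since $\langle g\rangle\ge1/\bar\ell$, the first claim follows.

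If $f$ is 1-Lipschitz, then $f(y)+|y|$ is nondecreasing, while $g$ is nonincreasing. By Harris's inequality [10] their covariance under the uniform distribution is at most zero. Write $y^{i,0}$ and $y^{i,1}$ for $y$ with its $i$th bit set to 0 and 1. Then

$$\operatorname{Cov}(f,g)\le-\operatorname{Cov}(|y|,g)=\sum_i\frac{\lambda_i}4\langle g(y^{i,0})g(y^{i,1})\rangle\le\frac{\bar\ell}2\langle g^2\rangle\le7\langle g\rangle.$$

Divide by $\langle g\rangle$ and apply this to $\pm f$. ∎

Now take $\ell$ from Lemma 1. Theorem 2 is invariant under permuting and complementing attributes, so we may assume

$$\ell(x)=\lambda_0+\sum_i\lambda_ix_i,\qquad\lambda_0\ge0,\quad0\le\lambda_1\le\dots\le\lambda_d.$$

The layers are $X_0=\{0\}$ and $X_k=\{x:x_k=1,\ x_j=0\text{ for }j>k\}$. Let $U_k$ be uniform on $X_k$, let $P^{(k)}$ be the unnormalized restriction of $P$ to $X_k$, and let $w_k=c(X_k)$.

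**Lemma 3.** $\ \mathbb E\|P^{(k)}-w_kU_k\|_W\le Cw_k$.

*Proof.* Every $\mu$ supported on $X_k$ has $\|\mu\|_W\le k\|\mu\|_1$. This settles $k\le7$, so let $k\ge8$.

Put $\alpha=\lambda_0+\lambda_k$. On $X_k$ we have $\alpha\le\ell\le k\alpha$, and Lemma 1(b) gives $\sum_{X_k}\delta\le k<2^{k-1}$. In particular $\alpha>0$. Regard $g=1/\ell$ as a measure on $X_k$. Its total mass $G$ is at least $2^{k-1}/(k\alpha)$. With $\gamma=k^22^{1-k}\le1/2$,

$$0\le G-w_k=\sum_{X_k}\delta g\le k/\alpha\le\gamma G.\tag{4}$$

For $f\ge0$ supported on $X_k$, expanding the square and using (3) gives

$$\mathbb E\big(P(f)-g(f)\big)^2\le\sum f^2g^2+2g(f)\sum f\delta g.\tag{5}$$

Let $K$ be the Markov kernel on $X_k$ that flips a uniformly chosen pair of the first $k-1$ bits. Apply (5) to $f=K(\cdot,y)$, take square roots, and sum over $y$. By Cauchy–Schwarz, Lemma 2 and (4),

$$\mathbb E\|P^{(k)}K-gK\|_1\le\left(\frac{2^{k-1}\sum g^2}{\binom{k-1}2}\right)^{1/2}+(2\gamma)^{1/2}G\le\frac{CG}k.$$

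Now pass from $P^{(k)}$ to $w_kU_k$ through $P^{(k)}K$, $gK$, $g$ and $GU_k$. In the norm $\|\cdot\|_W$, the five steps have expected costs at most $2w_k$, $CG$, $2G$, $7G$ and $k\gamma G$. Since $k\gamma$ is bounded and $G\le2w_k$, the lemma follows. ∎

*Proof* (**Theorem 2**). Summing Lemma 3 over the layers gives $\mathbb E\,W(P,\sum_kw_kU_k)\le C$. In each $U_k$ with $k\ge1$, replace bit $k$ by a fair coin. This costs at most $1/2$ and produces the staircase $S_{p'}$ with $p'_i=\frac12\sum_{k\ge i}w_k$. Thus $\mathbb E\,W(P,S_{p'})\le C$.

Since $P$ has marginals $p$, we have $\|p-p'\|_1\le W(P,S_{p'})$. By (1), $W(P,S_p)\le2W(P,S_{p'})$. Now apply (F1) to $P-S_p$. ∎

The order of the bound is optimal. By the remark after Theorem 1, two independent draws with all marginals $1/2$ have expected total variation distance at least $1/2-o(1)$, and $W$ dominates total variation.

We can now evaluate the penalty term studied in [9].

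**Corollary 1.** *For $t\ge1$, with probability at least $1-e^{-t}$,*

$$\Big|D(P\|Q_p)-\sum_i\big[H_b(p_i)-2\min(p_i,1-p_i)\big]\Big|\le Ct\log d.$$

*Proof.* We have $D(P\|Q_p)=\sum_iH_b(p_i)-H(P)$. In the staircase, the set of fair coins takes at most $d+1$ values and has expected size $\sum_i2\min(p_i,1-p_i)$. So $H(S_p)$ is within $\log(d+1)$ of this sum. If $(x,x')$ is an optimal coupling of $P$ and $S_p$, with cost $W$, then

$$|H(P)-H(S_p)|\le H(x\oplus x')\le dH_b(W/d)\le W\log d+2.$$

Apply Theorem 2. ∎

*Example 1.* Let all marginals be $0.3$. Up to a bounded number of changed bits on average, almost every distribution outputs the zero vector with probability $0.4$ and a uniform vector with probability $0.6$. Its Kullback–Leibler distance from the product is about $0.28d$.

## 5 Density of Distributions at Finite Resolution

A *type* with denominator $n$ is a distribution whose probabilities are multiples of $1/n$. Equivalently, it is a $2\times\dots\times2$ contingency table with total $n$. In this section all types with marginals $p$ are equally likely. We assume that $np$ is integral and, without loss of generality, that all $p_i\le1/2$.

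Put $\pi_i(t)=\min(p_i/t,1/2)$, with $\pi_i(0)=1/2$, and let

$$F(t)=\sum_i\varphi(\pi_i(t)),\qquad\varphi(r)=-\ln(1-r).$$

On $[0,1/2]$ the slope of $\varphi$ lies in $[1,2]$. The function $F$ is continuous and nonincreasing. It runs from $F(0)=\ln2^d$ to $F(1)=\ln n_c$, where

$$n_c=1/\max_xQ_p(x).$$

Let $s=s(n,p)$ be the least $t\in[0,1]$ with $F(t)\le\ln n$, and let $s=1$ if there is none. Thus $S_p^s$ is the product for $n<n_c$ and the staircase for $n\ge2^d$.

**Theorem 3.** *Let $n\ge d^6$, and let $P$ be a uniformly random type with denominator $n$ and marginals $p$.*

*(a) For each 1-Lipschitz $f$, with probability at least $1-e^{-d^3}$,*
$$|P(f)-S_p^s(f)|\le C\log(d\log n).$$

*(b) If $n\le n_c/d^2$, then for each $B\subseteq\mathcal X$, with probability at least $1-e^{-d^3}$,*
$$|P(B)-Q_p(B)|\le C/d.$$

The proof uses three lemmas. For $\mu\in\mathbb R_+^{\mathcal X}$ put

$$\Gamma(\mu)=\sum_x\big[(\mu(x)+1)\ln(\mu(x)+1)-\mu(x)\ln\mu(x)\big].$$

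This is the entropy, in nats, of independent geometric variables with means $\mu(x)$. No nonnegative integer random vector with these means has larger entropy. Each term is at most $\ln(e(\mu(x)+1))$.

**Lemma 4.** *If $\mu\ge0$ and $A\mu=nb$, then the number of nonnegative integer tables $T$ with $AT=nb$ is at least $\exp(\Gamma(\mu)-Cd^3\ln n)$.*

*Proof.* We use the Shapley–Folkman lemma [17]. It says that a point of $\sum_j\operatorname{conv}\Sigma_j$, where $\Sigma_j\subseteq\mathbb R^{m+1}$, can be written as $\sum_jy_j$ with $y_j\in\operatorname{conv}\Sigma_j$ for all $j$ and $y_j\in\Sigma_j$ for all but $m+1$ indices.

Let $J$ be a power of two with $2(m+1)\le J<4(m+1)$. For a block $j$ of cells, let $T_j(v)$ count the tables supported on that block with $AT=v$. We maintain a set of active cells carrying a real table $\mu\ge0$, and disjoint frozen blocks carrying integer vectors $v_j$, such that $A\mu+\sum v_j=nb$. Define the potential

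$$\Gamma(\mu)+\sum_{j\text{ frozen}}\ln T_j(v_j).$$

Initially all cells are active. While at least $J$ cells are active, split them into $J$ equal blocks. On block $j$ take independent geometric variables $Z_j$ with means $\mu_j$, the restriction of $\mu$ to that block. Each coordinate of $AZ_j$ has mean at most $n$, so the chain rule for entropy gives

$$\mathbb E\ln T_j(AZ_j)\ge\Gamma(\mu_j)-m\ln(e(n+1)).$$

The point $(A\mu_j,\mathbb E\ln T_j(AZ_j))$ is the mean of an integrable random element of $\Sigma_j=\{(v,\ln T_j(v)):T_j(v)>0\}$. It therefore lies in $\operatorname{conv}\Sigma_j$. Apply the Shapley–Folkman lemma to the sum of these points, and freeze $J/2$ blocks for which $y_j\in\Sigma_j$.

For each other block write $y_j=\sum_v\theta_v(v,\ln T_j(v))$ as a convex combination. Choose $v$ with probability $\theta_v$, then choose a uniform table counted by $T_j(v)$, and replace $\mu_j$ by the mean of this random table. The new $\mu_j$ satisfies $A\mu_j=\sum\theta_vv$ and $\Gamma(\mu_j)\ge\sum\theta_v\ln T_j(v)$. So the constraint is preserved, the active set is halved, and the potential falls by at most $Jm\ln(e(n+1))$.

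After at most $d$ rounds fewer than $J$ cells are active, and then $\Gamma(\mu)\le J\ln(e(n+1))$. The remainder $A\mu=nb-\sum v_j$ is an integer vector $(n',n_1',\dots,n_d')$ with $0\le n_i'\le n'$. It equals $AT^*$ for some table $T^*$: take $n'$ binary rows with $n_i'$ ones in column $i$. Adding $T^*$ to all choices of tables on the frozen blocks gives $\prod_jT_j(v_j)$ distinct tables with the required margins. The total loss is $O(d^3\ln n)$. ∎

Following [2, 3], let $z$ maximize $\Gamma(nz)$ over $\mathcal P(p)$. It is strictly positive, because the terms of $\Gamma$ have infinite slope at zero. The Lagrange conditions give

$$nz(x)=\frac1{\exp(\lambda_0+\sum_i\lambda_ix_i)-1}.\tag{6}$$

Here $\lambda_0>0$. Also $\lambda_i\ge0$, since $\lambda_i<0$ would force $p_i>1/2$.

**Lemma 5.** *Suppose $|f|\le1$ and $f$ vanishes wherever $z>\tau$. Then*

$$\Pr(|P(f)-z(f)|>\varepsilon)\le2\exp\Big(Cd^3\ln n-\frac{\varepsilon^2}{16(\tau+1/n)}\Big).$$

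*Proof.* We may assume $\varepsilon\le2$. Let $Z$ have independent geometric entries with means $nz$. By (6), every table with the required margins has probability $e^{-\Gamma(nz)}$. So $nP$ is distributed as $Z$ conditioned on an event which, by Lemma 4, has probability at least $e^{-Cd^3\ln n}$.

A geometric variable $Y$ with mean $\mu$ has $\mathbb Ee^{tY}=(1-\mu(e^t-1))^{-1}$. Hence $\ln\mathbb Ee^{t(Y-\mu)}\le4t^2\mu(1+\mu)$ when $|t|(1+\mu)\le1/4$. With $\kappa=\tau+1/n$, it follows that

$$\ln\mathbb Ee^{t(Z(f)/n-z(f))}\le4t^2\kappa\qquad\text{for }|t|\kappa\le1/4.$$

Use Markov's inequality with $t=\pm\varepsilon/(8\kappa)$. ∎

It remains to identify $z$.

**Lemma 6.** *We have $W(z,S_p^s)\le C\ln d$. If $n\le n_c/d^2$, then $z\le1/n$ everywhere and $z$ is within total variation distance $1/d$ of $Q_p$.*

*Proof.* Expanding (6) as a geometric series gives $z=\sum_{k\ge1}w(k)Q_{r_k}$, where

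$$w(t)=\frac{e^{-t\lambda_0}}n\prod_i(1+e^{-t\lambda_i}),\qquad r_{k,i}=\frac1{1+e^{k\lambda_i}}.$$

So $z=M_r$, where the profile $r$ takes the values $r_1,r_2,\dots$ on consecutive intervals of lengths $w(1),w(2),\dots$. Its $i$th coordinate $r_i(u)$ is nonincreasing, is at most $1/2$, and has integral $p_i$. Put $\sigma=w(1)$. From $w(k+1)\le e^{-\lambda_0}w(k)$ and the formula for $w(1)$,

$$1-\sigma\le e^{-\lambda_0},\qquad\sum_i\varphi(r_{1,i})=\ln n+\lambda_0+\ln\sigma.\tag{7}$$

*Step 1: $D:=\|r-\rho^\sigma\|\le C\ln d$.* Let $e_i=\sum_{k\ge2}w(k)k\lambda_ir_{k,i}$. The function $w$ is convex, and $-w'(k)=w(k)(\lambda_0+\sum_i\lambda_ir_{k,i})$. Hence

$$\sum_ie_i\le\sum_{k\ge2}k\big(w(k-1)-w(k)\big)=1+\sigma\le2.$$

Let $q_i$ be the sum of $w(k)$ over those $k\ge2$ with $k\lambda_i\le1$. If $k\lambda_i\le1$, then $\frac12-r_{k,i}\le k\lambda_ir_{k,i}$. Otherwise $r_{k,i}\le k\lambda_ir_{k,i}$. Also $\frac12-r_{1,i}\le\lambda_i$. Therefore

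$$\int_0^{\sigma+q_i}\big(\tfrac12-r_i(u)\big)du\le\lambda_i+e_i,\qquad\int_{\sigma+q_i}^1r_i(u)\,du\le e_i,\qquad\int_\sigma^1r_i(u)\,du\le q_i+e_i.\tag{8}$$

Put $u_i=\max(\sigma,2p_i)$. We have $\rho_i^\sigma(u)\ge r_i(u)$ for $u\le u_i$, and $\rho_i^\sigma(u)=0$ afterwards. The two functions have equal integrals, so

$$\tfrac12\int_0^1|r_i(u)-\rho_i^\sigma(u)|\,du=\int_0^{u_i}(\rho_i^\sigma(u)-r_i(u))\,du=\int_{u_i}^1r_i(u)\,du.$$

This is at most $\lambda_i+e_i$, by the first bound in (8) if $u_i\le\sigma+q_i$ and by the second otherwise. It is also at most $q_i+e_i$, by the third. Thus $D\le4+2\sum_i\min(\lambda_i,q_i)$.

Order the attributes so that $\lambda_1\le\dots\le\lambda_d$, and put $\Lambda_i=\lambda_1+\dots+\lambda_i$. The indices with $\Lambda_i<4\ln d$ contribute at most $4\ln d$ to the last sum. For any other index and any $t>0$ with $t\lambda_i\le1$,

$$-w'(t)/w(t)\ge\Lambda_i/(1+e)\ge\ln d.$$

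For such an index $q_i\le\sum_{k\ge2}d^{1-k}\le2/d$. This proves Step 1.

*Step 2: $\|\rho^\sigma-\rho^s\|\le C\ln d$.* For $t<t'$, the profile $\rho^{t'}$ is obtained by averaging $\rho^t$ over $(0,t']$. Consequently

$$\|\rho^t-\rho^{t'}\|=2\sum_i\int_0^{t'}(\rho_i^t-\pi_i(t'))_+\le2t'\sum_i(\pi_i(t)-\pi_i(t'))\le2t'(F(t)-F(t')).\tag{9}$$

Suppose $s<\sigma$. Then $F(s)\le\ln n$. Since $r_{1,i}\le\pi_i(\sigma)$, equation (7) gives $F(\sigma)\ge\ln n+\ln\sigma$. By (9) the distance is at most $2\sigma\ln(1/\sigma)\le1$.

Suppose $s>\sigma$ and $\lambda_0\ge\ln d$. Then $1-\sigma\le1/d$, and by (9) the distance is at most $2\sum_ip_i(1/\sigma-1)\le2$.

Suppose finally that $s>\sigma$ and $\lambda_0<\ln d$. Now $F(s)\ge\ln n$, so (7) gives

$$\sum_i\big[\varphi(r_{1,i})-\varphi(\pi_i(s))\big]\le\ln d.$$

Moreover $s(\pi_i(s)-r_{1,i})\le\int_0^s(\rho_i^\sigma(u)-r_i(u))\,du$, whence $\sum_i(\pi_i(s)-r_{1,i})_+\le D/s$. The bounds on the slope of $\varphi$ then give $\sum_i(r_{1,i}-\pi_i(s))_+\le\ln d+2D/s$. By the equality in (9),

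$$\|\rho^\sigma-\rho^s\|\le2D+2s\sum_i(r_{1,i}-\pi_i(s))_+\le6D+2\ln d.$$

Steps 1 and 2 prove the first claim.

*Step 3: $n\le n_c/d^2$.* Since $r_{1,i}\ge p_i$, equation (7) gives $1-\sigma\le e^{-\lambda_0}\le n/n_c\le d^{-2}$. So $nz\le1$ by (6). Also $r_{1,i}-p_i\le(1-\sigma)/2$, because $p_i\ge\sigma r_{1,i}$. Passing through $Q_{r_1}$, the total variation distance from $z$ to $Q_p$ is at most $(1+d/2)(1-\sigma)\le1/d$. ∎

*Proof* (**Theorem 3**). Put $\tau=1/(d^5\ln n)$. The assumption $n\ge d^6$ gives $1/n\le3\tau$.

For (a), normalize so that $f(0)=0$. Apply Lemma 5 to $d^{-1}f\,\mathbf 1[z\le\tau]$ with $\varepsilon=C'/d$, where $C'$ is a large constant. With the stated probability, the cells with $z\le\tau$ contribute at most $C'$ to $|P(f)-z(f)|$.

Since $z$ is nonincreasing in each bit, $z(x)\le2^{-|x|}$. On the remaining cells, therefore, $|f(x)|\le|x|\le\log(1/\tau)$, and these cells contribute at most $2\log(1/\tau)$. Lemma 6 completes the proof of (a).

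For (b), Lemma 6 gives $z\le3\tau$ everywhere. Apply Lemma 5 to $\mathbf 1_B$ with $\varepsilon=C'/d$, and use the total variation bound of Lemma 6. ∎

The threshold $n_c$ is sharp on the exponential scale. Suppose all $p_i\ge\eta$ and $e^{\varepsilon d}n_c\le n\le2^d$. Then $F(s)\ge F(1)+\varepsilon d$, so $\sum_i\rho_i^s(u)\ge\sum_ip_i+\varepsilon d/2$ for $u\le2\eta$. The 1-Lipschitz function $\big||x|-\sum_ip_i\big|$ thus has mean at least $\eta\varepsilon d-C\log d$ under almost every type. Under the product its mean is at most $\sqrt d$.

## 6 Classification Error of Naive Bayes

Naive Bayes predicts 1 when $f(x)=\ln(Q_{p^1}(x)/Q_{p^0}(x))$ is positive. Extend $f$ to an affine function on $[0,1]^d$.

We treat both ways of counting at once. For random members of the polytopes put $s_0=s_1=0$. For random types with $d^6\le n\le2^{d^2}$ put $s_y=s(n,p^y)$. Let $\mu_y(u)$ be the value of $f$ on the profile of $S_{p^y}^{s_y}$ at $u$. Below, $|\cdot|$ applied to a subset of $(0,1]$ is its length.

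**Theorem 4.** *Suppose all marginals lie in $[\eta,1-\eta]$, and let $\zeta=\sum_y|\{u:|\mu_y(u)|\le2d^{2/3}\}|$. With probability at least $1-4e^{-d^{1/3}}$, the error of naive Bayes differs from*

$$\tfrac12|\{u:\mu_0(u)>0\}|+\tfrac12|\{u:\mu_1(u)\le0\}|\tag{10}$$

*by at most $\zeta+C_\eta d^{-1/3}$, where $C_\eta$ depends only on $\eta$.*

*Proof.* Put $R=d^{2/3}$. Choose $1/R$-Lipschitz functions $\psi_-\le\mathbf 1_{(0,\infty)}\le\psi_+$ that take values in $[0,1]$ and agree with the indicator outside $[-R,R]$. The functions $\psi_\pm\circ f$ are $C_\eta/R$-Lipschitz. By Theorem 2 with $t=d^{1/3}$, or by Theorem 3(a), their means under $P_y$ and under $S_{p^y}^{s_y}$ differ by at most $C_\eta d^{-1/3}$.

Under the latter distribution, given $u$, the score $f(x)$ has mean $\mu_y(u)$ and variance at most $C_\eta d$. If $|\mu_y(u)|>2R$, Chebyshev's inequality shows that both $\psi_\pm(f(x))$ equal $\mathbf 1[\mu_y(u)>0]$, except with probability $C_\eta d^{-1/3}$. Integrate over $u$. ∎

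For the staircase we always have $\mu_0\le\mu_1$. Indeed, the weight of $x_i$ has the sign of $p_i^1-p_i^0$, and the profile is monotone in the marginal. So (10) is at most $1/2$. No smaller bound holds.

*Example 2.* Fix a small $\varepsilon>0$. Let $p_1^0=\varepsilon$ and $p_1^1=1-\varepsilon$. For $i\ge2$ let $p_i^0=1/2$ and $p_i^1=(1-\varepsilon)/2$. Predicting $x_1$ has error $\varepsilon$ for every pair of distributions, and under the product model naive Bayes has exponentially small error.

However, $\mu_y(u)=\frac d2\ln(1-\varepsilon^2)+O(1)$, except when $y=1$ and $u>1-\varepsilon$, where it is $d\ln(1+\varepsilon)+O(1)$. So on almost all distributions the error of naive Bayes tends to $(1-\varepsilon)/2$.

*Example 3.* Let all $p_i^0=0.2$ and all $p_i^1=0.3$. Naive Bayes predicts 1 when $|x|/d$ exceeds a threshold $\theta\approx0.248$. Count types with $(\log n)/d\to\kappa>0$, and put $r=\min(1-2^{-\kappa},1/2)$. By Theorem 4 the typical error tends to

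$$\begin{cases}0&r<\theta,\\ 0.1/r&\theta<r\le0.3,\\ 0.5-0.05/r&r\ge0.3.\end{cases}$$

It jumps from 0 to about $0.40$ at $\kappa\approx0.41$.

Below the threshold $n_c$, counting does support naive Bayes. If both classes satisfy the hypotheses of Theorem 3(b), a union bound shows that for almost all types it is within $C/d$ of the best of any fixed $e^{d^3/2}$ classifiers.

## 7 Complex Models and the Best Classifier

One might hope to repair naive Bayes by using a more complex decision rule, such as that of a tree augmented network [8]. For almost all distributions it is enough to change the weights.

We return to the general statistics of Section 3, which may be the local marginals of any Bayesian network. Let $z_y$ maximize $\sum_x\ln P(x)$ over the polytope of class $y$; this point is its *analytic center*. By the Lagrange conditions $1/z_y$ is linear. Hence

$$h^*(x)=\mathbf 1\Big[\frac1{z_0(x)}-\frac1{z_1(x)}>0\Big]$$

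is a linear classifier determined by the statistics.

Given $\tau>0$, call $x$ *exceptional* if $\min(z_0(x),z_1(x))>\tau$. There are fewer than $1/\tau$ such points. Let $\mathrm{err}_\tau$ count only the errors made at the other points.

**Theorem 5.** *For any statistics, any finite family $\mathcal H$ of classifiers and any $t\ge1$, with probability at least $1-e^{-t}$,*

$$\mathrm{err}_\tau(h^*)\le\min_{h\in\mathcal H}\mathrm{err}_\tau(h)+C\sqrt{m\tau}\,(t+\ln|\mathcal H|).$$

*Moreover, $\ \mathbb E\,\mathrm{err}_\tau(h^*)\le2\,\mathbb E\,\mathrm{err}^*+C\sqrt{m\tau}$.*

*For marginals on the cube, let $\Delta$ be the number of attributes with $(p_i^0-\frac12)(p_i^1-\frac12)\le0$. Then no point is exceptional for $\tau=2^{-\Delta/2}$.*

**Lemma 7.** *Let $P$ be uniform in a polytope as in Lemma 1, with analytic center $z$. If $0\le f\le1$ and $fz\le\tau$ everywhere, then $\mathbb E|P(f)-z(f)|\le C\sqrt{m\tau}$.*

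*Proof.* We may assume $m\tau\le1$. Put $v=c/z$ and $v'=\ell z$. A linear function has the same mean under $c$ and under $z$, so $\sum v=N$ and $\sum v'=N-m$. Also $vv'=1-\delta$. Therefore

$$\sum(\sqrt v-\sqrt{v'})^2=2N-m-2\sum\sqrt{1-\delta}\le m.$$

The number $(1-\delta)^{1/4}$ lies between $\sqrt v$ and $\sqrt{v'}$, and is within $\delta$ of 1. So $\xi=|\sqrt v-1|$ satisfies $\sum\xi^2\le4m$. By Cauchy–Schwarz,

$$|c(f)-z(f)|\le\sum fz(2\xi+\xi^2)\le4\sqrt{m\tau}+4m\tau.$$

Next, for $x\ne x'$,

$$\operatorname{Cov}(P(x),P(x'))\le3(\delta(x)+\delta(x'))\,c(x)c(x').$$

If both values of $\delta$ are at most $1/2$, this follows from (3) and $(1-\delta)^{-1}\le1+2\delta$. Otherwise it follows from Cauchy–Schwarz and (F2).

Since $v\le2+2\xi^2$, we have $\max v\le10m$ and $\sum\delta v\le10m$. Using $fc\le\tau v$ and $c(f)\le1$, we obtain

$$\operatorname{Var}P(f)\le\sum f^2c^2+6c(f)\sum f\delta c\le70m\tau.$$

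Together the bounds on the bias and the variance give the lemma. ∎

*Proof* (**Theorem 5**). For a classifier $h$, let $f_{h,y}$ equal $\min(z_0,z_1)/z_y$ at the nonexceptional points where $h\ne y$, and 0 elsewhere. These functions satisfy the hypotheses of Lemma 7. We have

$$\mathrm{err}_\tau(h)\ge\tfrac12\sum_yP_y(f_{h,y}),$$

with equality for $h=h^*$. The number $e^*=\frac12\sum_yz_y(f_{h,y})$ does not depend on $h$. The first claim now follows from Lemma 7, (F1) and a union bound.

For the second claim let $h_c=\mathbf 1[c_1>c_0]$. By (F2) and Lemma 7,

$$2\,\mathbb E\,\mathrm{err}^*\ge\sum\frac{c_0c_1}{c_0+c_1}\ge\frac12\sum\min(c_0,c_1)=\mathbb E\,\mathrm{err}(h_c)\ge e^*-C\sqrt{m\tau}.$$

The factor two arises as in the nearest neighbor bound of Cover and Hart [5]. Lemma 7 also gives $\mathbb E\,\mathrm{err}_\tau(h^*)\le e^*+C\sqrt{m\tau}$.

On the cube, the coefficient of $x_i$ in $1/z_y$ has the sign of $\frac12-p_i^y$. Choose modes $x^0$ and $x^1$ of the two product distributions at Hamming distance $\Delta$. Then $z_y$ does not increase as one moves away from $x^y$, so $z_y(x)\le2^{-|x\oplus x^y|}$. Every $x$ is at distance at least $\Delta/2$ from one of the two modes. ∎

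When $\Delta$ is a constant fraction of $d$, the classifier $h^*$ is therefore within $C\sqrt d\,2^{-\Delta/8}$ of the best member of any family of $\exp(2^{\Delta/8})$ classifiers, for almost all distributions. The competitor may be chosen with full knowledge of $P_0$ and $P_1$. For large $d$ the family can contain every tree augmented classifier and every Boolean circuit of size $2^{\Delta/10}$. In Example 2, where naive Bayes is close to guessing, $h^*$ has error at most $\varepsilon+o(1)$.

## 8 Conclusions

Almost all distributions with given binary marginals share one structure, in which a single hidden number decides which attributes are frozen and which are noise. Counting supports the independence assumption only at resolutions below a threshold set by the min-entropy. Over the full polytope, naive Bayes can be nearly useless while a linear classifier built from the same marginals is nearly the best of all classifiers of moderate size. An explanation of why the naive Bayes weights work in practice must therefore say why some distributions should count for more than others.
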